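\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\title{\bf A Short Convergence Proof for Decentralized Optimization\\
with Multiple Compressed Gossip Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DeLi-CoCo algorithm of Hashemi et al.\ follows each local gradient step
with $Q$ rounds of compressed gossip. Their main theorem states that, under
the Polyak-\L{}ojasiewicz condition, the error decreases linearly to a floor
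that is exponentially small in $Q$. We give a short, self-contained proof of
this conclusion, with a smaller floor and absolute constants. It consists of
two elementary lemmas and one induction. The theorem is false with the
parameters printed in the original, so we prove it with corrected ones: the
gossip stepsize scales with the compression factor $\omega$ rather than
$\sqrt\omega$, and the threshold on $Q$ contains the logarithm of the
condition number. Two-node examples show that both corrections are necessary.
\end{abstract}

\section{Introduction}
A network of $n\ge2$ clients, of which the $i$th knows only a smooth and
possibly nonconvex function $f_i:\R^d\to\R$, wishes to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x):=\sum_{i=1}^n f_i(x)\Big].
\end{equation}
Clients talk only to their neighbors, and every message is compressed. For
this setting Hashemi, Acharya, Das, Vikalo, Sanghavi and Dhillon \cite{H}
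introduced DeLi-CoCo. Their Theorem~1 asserts that, under the
Polyak-\L{}ojasiewicz condition (PLC), the method converges linearly up to an
error that decays geometrically in the number $Q$ of gossip steps per
iteration.\footnote{All statements about \cite{H} concern the arXiv version
of November 2020. We have not compared it with the later journal version.}

\subsection{Contribution}
Our approach is to measure every error by an unsquared norm, and the
optimality gap by its square root. In these units the method obeys a pair of
linear inequalities.

1. We prove the error bound of \cite[Theorem 1]{H}, in a stronger form, for
the same algorithm, gradient stepsize, objectives, graphs and compressors
(Theorem~\ref{thm:main}). The proof includes the analysis of compressed
gossip and imports no convergence result.

2. We do not prove the printed statement verbatim, because it is false. With
the printed gossip stepsize the iterates can diverge, and above the printed
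threshold on $Q$ they can stall. Section~\ref{sec:examples} gives the
counterexamples and shows that our threshold has the right order in $\omega$
and, separately, in the condition number.

\section{Significance and Related Work}
The proof in \cite{H} compares the iterates with a separate centralized
gradient trajectory. It uses four lemmas and a closing perturbation argument,
and it relies on outside results for gossip and for quadratic growth. Its
Lemma~3 has two gaps. The dependence on $\sqrt\omega$ is asserted without a
calculation, and gossip is taken to contract towards the centralized
trajectory, whereas it contracts towards the actual mean of the clients.

\subsection{Consensus with Compressed Communication}
The inner loop of DeLi-CoCo is Choco-Gossip, whose linear convergence is due
to Koloskova, Stich and Jaggi \cite{KSJ}. Our Lemma~\ref{lem:gossip} is a
version of their theorem and tracks the same two kinds of error. They use
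Young's inequality with two tuned parameters. We use the triangle inequality,
as Toghani and Uribe \cite{TU} did for directed graphs, and then check one
$2\times2$ determinant. A better dependence on the spectral gap is known
\cite{ZYX} but is not needed here.

\subsection{Optimization under the Polyak-\L{}ojasiewicz Condition}
Nesting several consensus steps in each gradient iteration was studied in
\cite{BBKW}. The argument closest to ours is that of Kuruzov, Alkousa,
Stonyakin and Gasnikov \cite[Theorem 3.1]{KASG}, for uncompressed messages.
Like them, we view the mean as an inexact gradient iteration and control the
disagreement by induction, using quadratic growth. They keep the disagreement
below a fixed tolerance, which leaves a positive error even when all clients
share their minimizers. To obtain the conclusion of \cite{H}, the tolerance
must shrink with the optimality gap. Table~\ref{tab} compares the arguments.
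Linear rates under PLC and compression are also known for other algorithms,
such as gradient tracking \cite{BEER}.

For gradient descent with condition number $\kappa$, the classical rate under
PLC is $1-1/\kappa$ \cite{P,KNS}. The exact rate $(1-1/\kappa)^2$ was recently
established in \cite{Exact}. Our Lemma~\ref{lem:pl}(b) is a perturbed form of
that result. We prove it directly; we have not compared our argument with the
one in \cite{Exact} and claim no priority for it. Lemma~\ref{lem:pl}(a) is the
known quadratic growth property \cite{KNS}, proved by the standard variational
argument for error bounds \cite{Ioffe}.

\begin{table}[ht]
\centering\small
\caption{Analyses of gradient descent with multiple gossip steps under PLC.
The heterogeneity $\Delta$ is defined in Section~\ref{sec:analysis}.}\label{tab}
\begin{tabular}{@{}lccl@{}}\toprule
Analysis & Compression & Zero floor if $\Delta=0$ & Imported results\\\midrule
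\cite{H} & yes & claimed & Choco-Gossip, quadratic growth\\
\cite{KASG} & no & no & inexact descent, quadratic growth\\
This paper & yes & yes & none\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Background}
Collect the clients' vectors in $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and put
$F(X):=\sum_if_i(x_i)$. Norms are Euclidean or Frobenius. Let $\cL$ be the
subspace of matrices with equal columns, and let
$\bar X:=X\mathbf 1\mathbf 1^\top/n$ be the orthogonal projection of $X$ onto
$\cL$. The four assumptions below are those of \cite{H}.

\begin{assumption}[Mixing Matrix]\label{as:1}
$W\in[0,1]^{n\times n}$ is symmetric, $W\mathbf 1=\mathbf 1$, and
$\delta:=1-|\lambda_2(W)|>0$, where eigenvalues are ordered by decreasing
modulus.
\end{assumption}
With $\beta:=\lambda_{\max}(I-W)\le2$, the eigenvalues of $I-W$ on
$\mathbf 1^\perp$ lie in $[\delta,\beta]$.

\begin{assumption}[Smoothness]
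Each $f_i$ is $L_i$-smooth, that is, $\nabla f_i$ is $L_i$-Lipschitz.
\end{assumption}
In \cite{H} only the resulting quadratic upper bound is displayed, but the
Lipschitz property is what its Lemmas 2 and 4 use. Put $L:=\sum_iL_i/n$ and
$\hat L:=\max_iL_i$.

\begin{assumption}[Polyak-\L{}ojasiewicz Condition]
$f$ has minimum value $f^*$, and there is $\mu>0$ with
$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}
We take $\mu\le nL$, which is automatic unless $f$ is constant.

\begin{assumption}[Contraction Compression]\label{as:4}
For some $\omega\in(0,1]$, each call of the compressor satisfies
$\E\|\cC(x)-x\|^2\le(1-\omega)\|x\|^2$, conditionally on the past.
\end{assumption}

\section{Compressed Decentralized Learning}
DeLi-CoCo starts from $X_0=Z_0=0$. To pass from $(X_t,Z_t)$ to
$(X_{t+1},Z_{t+1})$, it forms $(X,Z)=(X_t-\eta\nabla F(X_t),Z_t)$ and then
applies the following gossip step $Q$ times, with $\cC$ acting on each column:
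\begin{equation}\label{eq:gossip}
Z^+=Z+\cC(X-Z),\qquad X^+=X-\gamma Z^+(I-W).
\end{equation}
This is Algorithm~1 of \cite{H}. There $X_t$ is written $X_t^{(Q)}$, and the
product $ZW$ is stored in a variable $S$.

\section{Convergence Analysis}\label{sec:analysis}
Define
\[
\Delta^2:=\sup_{x^*\in\arg\min f}\sum_i\|\nabla f_i(x^*)\|^2,\qquad
R_0:=F(X_0)-f^*,\qquad
\kappa:=\frac{n\hat L}{\mu}\ge1,\qquad \bar\rho:=1-\frac1\kappa,
\]
and abbreviate $\tau:=(1-\delta\gamma/2)^{Q/2}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let $\eta=1/\hat L$. Choose
any rate $\rho\in(\bar\rho^2,1)$, and let
\begin{equation}\label{eq:params}
0<\gamma\le\frac{\delta\omega}{4\beta^2+2\beta\delta+\delta^2},\qquad
Q\ge Q_0:=\left\lceil
\frac{\log\big((\sqrt\rho-\bar\rho)^2/9\big)}{\log(1-\delta\gamma/2)}
\right\rceil.
\end{equation}
Then for every $T\ge0$,
\begin{equation}\label{eq:main}
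\E F(X_T)-f^*\le
\frac{5\Delta^2}{\hat L}\Big(1-\frac{\delta\gamma}2\Big)^{Q}+10R_0\rho^T.
\end{equation}
\end{theorem}

\subsection{Discussion}
Theorem~1 of \cite{H} takes $\gamma=\gamma_{\rm H}$ and $Q>Q_{\rm H}$, where
\[
\gamma_{\rm H}:=
\frac{\delta\sqrt\omega}{16\delta+\delta^2-8\delta\sqrt\omega+(4+2\delta)\beta^2},
\qquad
Q_{\rm H}:=\left\lceil\frac{\log(\bar\rho/46)}{\log(1-\delta\gamma/2)}\right\rceil,
\]
which presupposes $\bar\rho>0$. Its conclusion is
\begin{equation}\label{eq:old}
\E F(X_T)-f^*=O\Big(\frac{\Delta^2}{1-\bar\rho}\,\tau
+\Big[1+\frac{L}{\mu\bar\rho}(1+\tau)\Big]R_0\rho^T\Big).
\end{equation}

{\bf 1. The Error Bound:} Inequality \eqref{eq:main} implies \eqref{eq:old}.
The floor has $\tau^2$ in place of $\tau/(1-\bar\rho)$, and the coefficient of
$R_0\rho^T$ is absolute. The factor $1/\hat L$ also appears in the proof in
\cite{H}, where it is absorbed into the $O$.

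{\bf 2. The Gossip Stepsize:} After $\sqrt\omega$ is replaced by $\omega$,
the stepsize $\gamma_{\rm H}$ satisfies \eqref{eq:params}, because
$16\delta-8\delta\omega\ge2\beta\delta$. Without this replacement, no
threshold on $Q$ makes \eqref{eq:old} true (Example~\ref{ex:step}).

{\bf 3. The Threshold:} For $\rho=\bar\rho$ we have
$(\sqrt\rho-\bar\rho)^2/9\ge\bar\rho/(36\kappa^2)$. It therefore suffices to
replace $46$ by $46\kappa^2$ in $Q_{\rm H}$. For $\kappa\ge2$ and the largest
admissible $\gamma$, this gives $Q_0=O(\delta^{-2}\omega^{-1}\log\kappa)$.
Neither $\log\kappa$ nor $\omega^{-1}$ can be improved
(Examples~\ref{ex:threshold} and~\ref{ex:omega}). The theoretical argument in
\cite{H} for coarser compression at a fixed budget $Q\omega$ rests on the
factor $\sqrt\omega$, so it is not recovered.

{\bf 4. The Rate:} The statement in \cite{H} defines $\bar\rho$ but not
$\rho$. Theorem~\ref{thm:main} covers the reading $\rho=\bar\rho$. It also
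covers the smaller value used in the proof there,
\[
\rho_{\rm H}:=1-\frac{2\mu}{n\hat L}+\frac{\mu L}{n\hat L^2}
=\bar\rho^2+\frac{\mu(nL-\mu)}{(n\hat L)^2},
\]
whenever $\mu<nL$. In the remaining case $\mu=nL$, every larger rate is
covered, and $\rho_{\rm H}$ itself can fail for all $Q$
(Example~\ref{ex:rate}).

{\bf 5. Communication Rounds:} Making each term of \eqref{eq:main} at most
$\epsilon/2$ recovers the complexity announced in \cite{H}.

\begin{corollary}
For a fixed problem, network and compressor, DeLi-CoCo reaches
$\E F(X_T)-f^*\le\epsilon$ with $QT=O(\log^2(1/\epsilon))$ gossip rounds. If
$\Delta=0$, then $Q=Q_0$ suffices and $QT=O(\log(1/\epsilon))$.
\end{corollary}

\subsection{Proof Outline}
\textit{Two contractions:} Gossip multiplies the combined consensus and
compression error $e_t$ by $\tau^2$ (Lemma~\ref{lem:gossip}). A gradient step
multiplies $p_t$, the square root of twice the expected gap at the mean, by
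$\bar\rho$, and adds at most $e_t$ (Lemma~\ref{lem:pl}).

\textit{One induction:} With $b_t$ the target bound on $p_t$, we maintain
$e_t\le3\tau b_t$. The bound on $p_t$ then contracts by the factor
$\bar\rho+3\tau$, and the condition $Q\ge Q_0$ says exactly that this factor
is at most $\sqrt\rho$. Appendix~\ref{sec:proofs} contains the full proof.

\section{Verifying That the Corrections Are Needed}\label{sec:examples}
The proof of Theorem~\ref{thm:main} does not use this section. All examples
have $n=2$, $d=1$, $W=\frac12\mathbf 1\mathbf 1^\top$ and $\hat L=\eta=1$.
Thus $\delta=\beta=1$ and $\gamma_{\rm H}=\sqrt\omega/(23-8\sqrt\omega)$.
Without compression, $Q$ gossip steps preserve the mean and multiply the
deviations from it by $r:=(1-\gamma)^Q$.

\begin{example}[Divergence with the printed stepsize]\label{ex:step}
Let $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$ and $\mu=1$. Take
$\omega=10^{-4}$, $s=\sqrt{1-\omega}$ and $\cC(x)=(1+s)x$, which satisfies
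Assumption~\ref{as:4}. Then $\gamma=\gamma_{\rm H}>2\omega\ge2(1-s)$. During
the first gossip phase, $X=(x,-x)$ and $Z=(z,-z)$, where $(x,z)^\top$ starts
at $(1,0)^\top$ and is multiplied at each step by
\[
\begin{pmatrix}1-\gamma(1+s)&\gamma s\\1+s&-s\end{pmatrix}.
\]
The determinant is $-s$, and the characteristic polynomial at $-1$ equals
$2(1-s)-\gamma(1+s)<0$. So one eigenvalue is below $-1$ and the other is in
$(0,1)$. Neither coordinate vector is an eigenvector, so $|x|\to\infty$ as
$Q\to\infty$. Hence $F(X_1)-f^*=(x-1)^2-1\to\infty$, while the right side of
\eqref{eq:old} stays bounded.
\end{example}

\begin{example}[Stalling above the printed threshold]\label{ex:threshold}
Use no compression, so that $\omega=1$ and $\gamma=\gamma_{\rm H}=1/15$. Given
any $Q\ge1$, let
\[
f_1(x)=\tfrac12\max\{1+r-x,0\}^2,\qquad f_2(x)=\tfrac r4(x-4)^2-f_1(x).
\]
Both functions are $1$-smooth, and $\mu=r/2$, $\kappa=4/r$, $f^*=\Delta=0$,
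$R_0=4r$. The gradient step sends both $(0,0)$ and $(2r,0)$ to $(r+1,r-1)$,
and gossip sends this point to $(2r,0)$. Therefore
\[
F(X_T)-f^*=\tfrac12(1-r)^2+4r-\tfrac12(1+r)^2=R_0/2
\qquad\text{for all }T\ge1.
\]
Since $\bar\rho\ge3/4$, we have $Q_{\rm H}\le\lceil30\log(184/3)\rceil=124$,
so each $Q\ge125$ gives a counterexample to \eqref{eq:old}. Moreover
$Q=\log(\kappa/4)/\log(15/14)$, so a valid threshold must grow at least like
$\log\kappa$.
\end{example}

\begin{example}[No stepsize gives a threshold of order $\omega^{-1/2}$]
\label{ex:omega}
Let $f_1=\frac12(x-\pi)^2$ and $f_2=\frac12(1+\cos x)$. Then $F\ge0$,
$f^*=\Delta=0$, and $\mu=1/2$ is valid. Let $\cC$ return its input with
probability $\omega$ and $0$ otherwise, independently at each call. If all
$2QT$ messages are dropped, client~2 stays at $0$, where $f_2=1$. Hence
$\E F(X_T)\ge(1-\omega)^{2QT}$ for every $\gamma$. A bound $O(\rho^T)$ forces
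$\rho\ge(1-\omega)^{2Q}\ge1-2Q\omega$, that is, $Q\ge(1-\rho)/(2\omega)$.
\end{example}

\begin{example}[The endpoint $\rho=\bar\rho^2$]\label{ex:rate}
Let $f_1=\frac12(x-1)^2$ and $f_2=\frac14(x-1)^2$, without compression and
with $0<\gamma<1$. Here $f^*=\Delta=0$, $\mu=nL=3/2$ and
$\rho_{\rm H}=\bar\rho^2=1/16$. Each gradient step moves client~1 to the
optimum and halves the error of client~2. A full iteration thus multiplies
that error by $(1+r)/4$. So $F(X_T)\ge\frac14(1+r)^{2T}\rho_{\rm H}^T$, which
is not $O(\rho_{\rm H}^T)$ for any $Q$.
\end{example}

\section{Conclusion}
Linear convergence of DeLi-CoCo under PLC follows from two contractions in
unsquared norms. The bound and the communication complexity of
\cite[Theorem 1]{H} hold once the parameters are corrected as in
\eqref{eq:params}. We have not tried to optimize the dependence on the
spectral gap.

\appendix
\section{Proofs}\label{sec:proofs}
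Dividing every $f_i$ by $\hat L$ and taking $\eta=1$ leaves the iterates and
$\kappa$ unchanged, and divides both sides of \eqref{eq:main} by $\hat L$. So
we assume $\hat L=\eta=1$, which makes $\nabla F$ $1$-Lipschitz. For a random
scalar, matrix or pair of matrices, write $\rms{Y}:=(\E\|Y\|^2)^{1/2}$. This
is the $L^2$ norm, so it obeys the triangle inequality.

\subsection{Proof of Convergence Under PLC}
The first lemma concerns the error
$e(X,Z):=\big(\rms{X-\bar X}^2+\rms{X-Z}^2\big)^{1/2}$.

\begin{lemma}\label{lem:gossip}
For $\gamma$ as in \eqref{eq:params}, the step \eqref{eq:gossip} preserves
$\bar X$ and satisfies $e(X^+,Z^+)\le(1-\delta\gamma/2)\,e(X,Z)$.
\end{lemma}
\begin{proof}
Put $A=I-W$, $D=X-\bar X$ and $N=X-Z^+$. The mean is preserved because
$A\mathbf 1=0$. Since $Z^+A=(D-N)A$,
\[
X^+-\bar X=D(I-\gamma A)+\gamma NA,\qquad
X^+-Z^+=-\gamma DA+N(I+\gamma A).
\]
Assumption~\ref{as:4} gives $\rms N\le(1-\omega/2)\rms{X-Z}$. Also
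$\|D(I-\gamma A)\|\le(1-\gamma\delta)\|D\|$, because $D\mathbf 1=0$ and
$\gamma\beta\le1$. By the triangle inequality, entrywise,
\[
\begin{pmatrix}\rms{X^+-\bar X}\\ \rms{X^+-Z^+}\end{pmatrix}
\le M\begin{pmatrix}\rms{X-\bar X}\\ \rms{X-Z}\end{pmatrix},\qquad
M:=\begin{pmatrix}1-\gamma\delta&\gamma\beta\\
\gamma\beta&1-\omega/2+\gamma\beta\end{pmatrix}.
\]
As $M$ is symmetric with nonnegative entries, its operator norm is its largest
eigenvalue. This is at most $1-\delta\gamma/2$, since $(1-\delta\gamma/2)I-M$
has upper left entry $\delta\gamma/2>0$ and determinant
$\frac\gamma4\big[\delta\omega-\gamma(4\beta^2+2\beta\delta+\delta^2)\big]\ge0$.
\end{proof}

Next let $h$ be the restriction of $F-f^*$ to $\cL$, and let
$\phi:=\sqrt{2h}$. The gradient $\nabla h$ is the projection of $\nabla F$
onto $\cL$, so it is $1$-Lipschitz. At $X=x\mathbf 1^\top$, PLC gives
\begin{equation}\label{eq:pl}
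\|\nabla h(X)\|=\|\nabla f(x)\|/\sqrt n\ \ge\ \phi(X)/\sqrt\kappa .
\end{equation}

\begin{lemma}\label{lem:pl}
For all $X,U\in\cL$,
\[
\text{\rm(a)}\ \ \operatorname{dist}(X,\{h=0\})\le\sqrt\kappa\,\phi(X),
\qquad
\text{\rm(b)}\ \ \phi\big(X-\nabla h(X)+U\big)\le\bar\rho\,\phi(X)+\|U\|.
\]
\end{lemma}
\begin{proof}
Fix $0<k<1/\sqrt\kappa$. Wherever $\phi>0$, \eqref{eq:pl} gives
$\|\nabla\phi\|=\|\nabla h\|/\phi>k$. Hence the sum of $\phi$ and a
$k$-Lipschitz function has no local extremum at such a point.

(a) The coercive function $\phi+k\|\cdot-X\|$ has a minimizer $V\in\cL$. By
the above, $\phi(V)=0$. Comparing with the value at $X$ gives
$k\|V-X\|\le\phi(X)$.

(b) Put $Y=X-\nabla h(X)+U$ and $s=\phi(X)/\sqrt\kappa\le\phi(X)$. We may
assume $\phi(Y)>0$. Let $V$ maximize $\phi-k\|\cdot-Y\|$ over the closed ball
in $\cL$ with center $Y$ and radius $s$. Then $\phi(V)\ge\phi(Y)>0$, so $V$
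lies on the boundary, and $\phi(Y)\le\phi(V)-ks$. The quadratic upper bound
for $h$ at $X$, together with \eqref{eq:pl}, gives
\begin{align*}
\phi(V)^2&\le\phi(X)^2-\|\nabla h(X)\|^2+\|V-X+\nabla h(X)\|^2\\
&\le\phi(X)^2-s^2+(s+\|U\|)^2\ \le\ (\phi(X)+\|U\|)^2 .
\end{align*}
Thus $\phi(Y)\le\phi(X)-ks+\|U\|$.

Letting $k\uparrow1/\sqrt\kappa$ proves both claims.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
We may assume $\Delta<\infty$. Put $p_t:=\rms{\phi(\bar X_t)}$,
$e_t:=e(X_t,Z_t)$ and $g_t:=\rms{\nabla F(\bar X_t)}$. Then
\begin{equation}\label{eq:rec}
g_t\le\Delta+\sqrt\kappa\,p_t,\qquad
p_{t+1}\le\bar\rho\,p_t+e_t,\qquad
e_{t+1}\le\tau^2\big(e_t+\sqrt2\,(g_t+e_t)\big).
\end{equation}
The first inequality follows from Lemma~\ref{lem:pl}(a), since $\nabla F$ is
$1$-Lipschitz and has norm at most $\Delta$ on $\{h=0\}$. The second follows
from Lemma~\ref{lem:pl}(b): gossip preserves the mean, so
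$\bar X_{t+1}=\bar X_t-\nabla h(\bar X_t)+U$, where $U$ is the projection of
$\nabla F(\bar X_t)-\nabla F(X_t)$ onto $\cL$ and $\rms U\le e_t$. For the
third, the gradient step increases $e$ by at most
$\sqrt2\,\rms{\nabla F(X_t)}\le\sqrt2\,(g_t+e_t)$, and then
Lemma~\ref{lem:gossip} applies $Q$ times.

Let $b_t:=\max\{\sqrt{2R_0\rho^t},\,\tau\Delta\}$, so that
$\sqrt\rho\,b_t\le b_{t+1}\le b_t$. We show by induction that
\begin{equation}\label{eq:ind}
p_t\le b_t,\qquad e_t\le3\tau b_t .
\end{equation}
This holds at $t=0$, where $p_0=\sqrt{2R_0}$ and $e_0=0$. The condition
$Q\ge Q_0$ gives
\[
3\tau\le\sqrt\rho-\bar\rho\le\sqrt\rho\,(1-\bar\rho)=\sqrt\rho/\kappa .
\]
In particular $\tau\le1/3$ and $3\tau\kappa b_t\le b_{t+1}$. So if
\eqref{eq:ind} holds at time $t$, then
\begin{equation}\label{eq:aux}
e_t\le b_{t+1},\qquad
\tau g_t\le\tau\Delta+\tau\sqrt\kappa\,b_t\le\tfrac43b_{t+1}.
\end{equation}
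Substituting into \eqref{eq:rec} completes the induction:
\[
p_{t+1}\le(\bar\rho+3\tau)b_t\le b_{t+1},\qquad
e_{t+1}\le\tau\Big(\frac{1+\sqrt2}3+\frac{4\sqrt2}3\Big)b_{t+1}
\le3\tau b_{t+1}.
\]
Finally, smoothness of $F$ at $\bar X_T$, the Cauchy-Schwarz inequality,
\eqref{eq:ind} and \eqref{eq:aux} give
\[
\E F(X_T)-f^*\le\tfrac12p_T^2+g_Te_T+\tfrac12e_T^2
\le\big(\tfrac12+4+\tfrac12\big)b_T^2\le5\tau^2\Delta^2+10R_0\rho^T .
\]
This is \eqref{eq:main}. \qed

\begin{thebibliography}{99}\small
\bibitem{H} A.~Hashemi, A.~Acharya, R.~Das, H.~Vikalo, S.~Sanghavi and
I.~Dhillon. On the benefits of multiple gossip steps in
communication-constrained decentralized optimization. arXiv:2011.10643, 2020.

\bibitem{KSJ} A.~Koloskova, S.~U.~Stich and M.~Jaggi. Decentralized stochastic
optimization and gossip algorithms with compressed communication.
\emph{ICML}, 2019. arXiv:1902.00340.

\bibitem{TU} M.~T.~Toghani and C.~A.~Uribe. On arbitrary compression for
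decentralized consensus and stochastic optimization over directed networks.
arXiv:2204.08160, 2022.

\bibitem{ZYX} J.~Zhang, K.~You and L.~Xie. Innovation compression for
communication-efficient distributed optimization with linear convergence.
\emph{IEEE Transactions on Automatic Control}, 2023.

\bibitem{BBKW} A.~S.~Berahas, R.~Bollapragada, N.~S.~Keskar and E.~Wei.
Balancing communication and computation in distributed optimization.
\emph{IEEE Transactions on Automatic Control}, 2019.

\bibitem{KASG} I.~Kuruzov, M.~Alkousa, F.~Stonyakin and A.~Gasnikov.
Gradient-type methods for decentralized optimization problems with
Polyak-\L{}ojasiewicz condition over time-varying networks.
arXiv:2210.03810, 2022.

\bibitem{BEER} H.~Zhao, B.~Li, Z.~Li, P.~Richt\'arik and Y.~Chi. BEER: Fast
$O(1/T)$ rate for decentralized nonconvex optimization with communication
compression. \emph{NeurIPS}, 2022.

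\bibitem{P} B.~T.~Polyak. Gradient methods for the minimisation of
functionals. \emph{USSR Computational Mathematics and Mathematical Physics},
3(4):864--878, 1963.

\bibitem{KNS} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz
condition. \emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem{Exact} \emph{Exact worst-case rates for (proximal) gradient descent
under a Polyak-\L{}ojasiewicz inequality}. arXiv:2612.26582, 2026.

\bibitem{Ioffe} A.~D.~Ioffe. Metric regularity and subdifferential calculus.
\emph{Russian Mathematical Surveys}, 55(3):501--558, 2000.
\end{thebibliography}
\end{document}
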